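# Bandits with Feedback Graphs and Arbitrary Switching Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study adversarial online learning when observations are governed by a directed *feedback graph* and moving from action $a$ to action $a'$ costs $d(a,a')\in[0,1]$. We determine the minimax regret, up to polylogarithmic factors, for every graph, every cost matrix and every horizon. The costs need not be symmetric or satisfy the triangle inequality. The regret is governed by a covering version of the traveling salesman problem, and a polynomial-time algorithm attains it. Earlier characterizations required unit costs, zero costs, or bandit feedback with metric costs. We also determine, for every feedback graph, the optimal regret under every budget on the number of switches.

## 1 Introduction

In prediction with expert advice, a player repeatedly selects one of $K$ actions and competes over $T$ rounds with the best fixed action. A *feedback graph* (Mannor and Shamir, 2011) specifies what the player sees: each action reveals the losses of its out-neighbors. Full information and bandit feedback are two instances.

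Changing actions is often costly, and the cost usually depends on the change. A factory can move cheaply between two colors of one product but must retool to make another product. Going from dark paint to light paint costs more than the reverse. The sales of one product also reveal the demand for others, and these need not be the products that are cheap to reach. This paper asks how feedback and costs together determine the optimal regret.

Each of the two is well understood by itself. Without switching costs, Alon et al. (2015) classified all graphs for long horizons, and Kocák and Carpentier (2023) treated all horizons for graphs with self-loops. With unit costs, the regret is $\tilde\Theta(\sqrt T)$ under full information (Kalai and Vempala, 2005) and $\tilde\Theta(K^{1/3}T^{2/3})$ under bandit feedback (Arora et al., 2012; Dekel et al., 2014). Gan (2026) found the exact logarithmic factor in the latter rate. Koren et al. (2017) characterized bandits whose costs form a metric.

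For feedback graphs with unit costs, Rangi and Franceschetti (2019) proved a bound of $\tilde O(\alpha^{1/3}T^{2/3})$, where $\alpha$ is the independence number. Arora, Marinov and Mohri (2019) replaced $\alpha$ by the domination number $\gamma$ and gave a matching lower bound for disjoint unions of stars. Cesa-Bianchi et al. (2026) completed the unit-cost picture. The regret is $\tilde\Theta(\sqrt T)$ if every pair of actions has a member that observes both, and $\tilde\Theta(\min\{T,\gamma^{1/3}T^{2/3}\})$ for every other observable graph.

Unit costs are special, because one switch costs as much as one round of the worst action. A player who switches at all may as well explore with a dominating set. For other costs, the player must choose between moving among good actions and visiting informative bad ones, and must also choose a route.

Our main contribution is a solution of the general problem. Call a set $J$ of at least two actions *opaque* if no member of $J$ observes two members of $J$. We prove that the minimax regret is
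$$
\tilde\Theta\Big(\min\Big\{T,\ \sqrt T+\max_{J\text{ opaque}}\ \min_{w}\big(\sqrt{|w|\,T}+\mathrm{cost}_J(w)^{1/3}T^{2/3}\big)\Big\}\Big).
$$
Here $w$ ranges over closed walks that observe all of $J$, and $|w|$ is the number of steps. The quantity $\mathrm{cost}_J(w)$ is the switching cost of $w$ plus its number of steps outside $J$. Up to logarithmic factors, this formula contains all the characterizations above. It also has new consequences.

- For bandits with asymmetric costs satisfying the triangle inequality, the regret is $\tilde\Theta(\min\{T,\sqrt{KT}+\mathrm{TSP}^{1/3}T^{2/3}\})$, where $\mathrm{TSP}$ is the cost of an optimal traveling salesman tour.
- When every switch costs $\lambda<1$, two graphs with the same $K$, $\alpha$ and $\gamma$ can have polynomially different regret.
- The whole tradeoff between regret and number of switches can be read off the graph. Altschuler and Talwar (2018) had determined it for experts and for bandits.

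Section 2 defines the problem and states the characterization. Section 3 gives the algorithm, Section 4 treats uniform costs and switching budgets, and Section 5 presents the lower bound. Appendix A describes the techniques we borrow, and the remaining appendices contain the proofs.

## 2 Problem Setup and Notation

Let $G$ be a directed graph on a set $V$ of $K\ge2$ actions, and let $T\ge2$. We write $N(a)$ for the out-neighborhood of $a$, and say that $a$ *observes* its members. Self-loops are optional. The switching costs are given by any function $d:V\times V\to[0,1]$ with $d(a,a)=0$. The player knows $G$, $d$ and $T$.

An oblivious adversary fixes $\ell_1,\dots,\ell_T\in[0,1]^V$. At round $t$ the player selects $a_t$ and sees $\ell_t(j)$ for $j\in N(a_t)$. The *regret* of a randomized player is
$$
\sup_{\ell_1,\dots,\ell_T}\ \max_{u\in V}\ \mathbb E\Big[\sum_{t=1}^T\big(\ell_t(a_t)-\ell_t(u)\big)+\sum_{t=2}^T d(a_{t-1},a_t)\Big].
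$$
Its infimum over players is $R^*$. The *loss regret* is defined in the same way without the second sum.

If some action is observed by no action, then $R^*=\Theta(T)$ (Alon et al., 2015), in agreement with the formula above. We therefore assume that every action has an observer.

We write $\kappa=\lceil\log_2(KT)\rceil$. The letter $C$ denotes universal constants, and $\tilde\Theta$ hides only such constants and fixed powers of $\kappa$. A maximum over an empty family is zero.

**Tours.** A *tour* is a cyclic sequence $w=(w_0,\dots,w_{|w|-1})$ of actions, with repetitions allowed. It *covers* the actions in $\bigcup_sN(w_s)$. Its cost relative to $I\subseteq V$ is
$$
\mathrm{cost}_I(w)=\sum_s d(w_s,w_{s+1})+|\{s:w_s\notin I\}|.
$$
A set $J$ is *opaque* if $|J|\ge2$ and $|N(a)\cap J|\le1$ for all $a\in J$. Every subset of an opaque set with at least two members is opaque. When all self-loops are present, the opaque sets are the independent sets of size at least two. Define
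$$
\Gamma=\min\Big\{T,\ \sqrt T+\max_{J\text{ opaque}}\ \min_{w\text{ covers }J}\big(\sqrt{|w|T}+\mathrm{cost}_J(w)^{1/3}T^{2/3}\big)\Big\}.
$$

**A dual quantity.** For $A\subseteq V$, let $h(A)=\max_{a\in V}|N(a)\cap A|$. For opaque $J$, let $g(J)=|J|/h(J)$. Call $J$ *dark* if at least half of its members have no observer in $J$. If $J$ is dark, set $\mu(J)=\infty$. Otherwise, let $\mu(J)$ be the least average switching cost per move of a cycle through two or more distinct members of $J$. Define
$$
\Psi=\min\Big\{T,\ \sqrt T+\max_{J\text{ opaque}}\min\big\{g(J)^{1/3}T^{2/3},\ \sqrt{|J|T}+(|J|\mu(J))^{1/3}T^{2/3}\big\}\Big\}.
$$
The two terms in the inner minimum correspond to exploring $J$ from outside and from inside.

**Theorem 2.1.** *For every $G$, $d$ and $T$,*
$$
\frac{\Gamma}{C\kappa^2}\le R^*\le C\kappa^8\,\Gamma
\qquad\text{and}\qquad
\frac{\Psi}{C\kappa}\le R^*\le C\kappa^9\,\Psi .
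$$
*The last bound is attained by an algorithm with expected running time polynomial in $K$ and $T$.*

The theorem combines Theorems 3.4, 3.5 and 5.1. We have not optimized the powers of $\kappa$.

For bandit feedback, every set of size at least two is opaque, and a tour covers exactly the actions it visits. Under the triangle inequality tours can be shortcut, so the hardest set is $V$. This gives the traveling salesman formula of the introduction.

## 3 A Tour-Based Mini-batch Algorithm

This section describes the algorithm. Its proofs are in Appendix B.

To achieve regret $\epsilon T$, the player should compare the good actions to accuracy $\epsilon$. This takes about $1/\epsilon^2$ traversals of a tour that covers them. The traversals must fit into $T$ rounds and cost at most $\epsilon T$. Accordingly, call $R\ge\sqrt T$ *feasible* if every opaque $J$ is covered by a tour $w$ with
$$
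|w|\le R^2/T\qquad\text{and}\qquad \mathrm{cost}_J(w)\le R^3/T^2 .
$$
If $\Gamma<T$, then $\Gamma$ is feasible.

### 3.1 From Opaque Sets to Arbitrary Distributions

Fix a feasible $R\le T$ and set
$$
m=\lfloor R^2/T\rfloor+1,\qquad c=R^3/T^2,\qquad \Lambda=640\kappa^3 .
$$
An *$I$-patrol* is a tour of length exactly $m$ with $\mathrm{cost}_I(w)\le3c$. Let $\pi_w(a)$ be the fraction of the steps of $w$ that equal $a$. Every pair $\{x,y\}$ of distinct actions is covered by an $\{x,y\}$-patrol (Lemma B.1).

The good actions will be described by a distribution whose support need not be opaque. A cheap tour may also pass many times through one action of small probability, which would cause large regret. The next lemma handles both difficulties.

**Lemma 3.1.** *For every probability vector $\nu$ on $V$, there is a distribution over at most $K$ triples $(I,S,w)$ with the following properties.*

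1. *Each triple has $S\subseteq I\subseteq\operatorname{supp}\nu$ and $\nu(S)\ge1/(2\Lambda\kappa)$.*
2. *The tour $w$ is an $I$-patrol, and $S$ is a singleton or is covered by $w$.*
3. *$\mathbb E[\pi_w(a)\mathbb 1\{a\in I\}]\le2\nu(a)$ for every $a\in V$.*

### 3.2 Algorithm for General Graphs and Costs

We use two routines, each run on a window $W$ of $\tau$ consecutive rounds. Write $\ell_W=\sum_{t\in W}\ell_t$.

**Lemma 3.2 (running a patrol).** *Let $w$ be a patrol and let $m$ divide $\tau$. There is a randomized way to play in $W$ in which every $a_t$ has law $\pi_w$ and the switching cost is at most $6c\tau/m$. For each $j$ covered by $w$, it gives an estimate $\hat\ell_W(j)\in[0,3\tau]$ with mean $\ell_W(j)$ and variance at most $3m\tau$.*

The second routine is a *detour* on two actions $x,y$, adapted from Gan (2026). Put them in random order $(u,v)$ and draw $s\in W$ uniformly. Play $u$ before round $s$, and play an observer of $u$ at round $s$. For the rest of $W$, play $v$ with probability $\ell_s(u)$ and $u$ otherwise.

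**Lemma 3.3 (detour).** *The expected loss of a detour is at most*
$$
\frac{\ell_W(x)+\ell_W(y)}2-\frac{(\ell_W(x)-\ell_W(y))^2}{4\tau}+2 .
$$

Algorithm 1 updates exponential weights $p$ once per block. It uses Lemma 3.1 to split almost all of the mass of $p$ into polylogarithmically many groups. Different groups may be expensive to move between, so each block examines only one group, during one window.

A long window produces estimates of large variance. We therefore estimate only differences of losses. Apart from sampling noise, their variance is then controlled by the squared differences that a detour gains.

---

**Algorithm 1** Algorithm for general feedback graphs and costs

**Input:** a feasible $R$. If $R>T/(2\kappa^3)$, play one action throughout. Otherwise let $M=2\Lambda\kappa^2$, let $L$ be the largest of $m,2m,4m,\dots$ not exceeding $R/\kappa^3$, and let $\eta=1/(720M^2L)$. Start with $p$ uniform.

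For each of the $\lfloor T/L\rfloor$ blocks of $L$ rounds:

1. **Plan.** Set $U_1=V$. For $k=1,\dots,M$, draw $(I_k,S_k,w_k)$ from Lemma 3.1 with $\nu=p(\cdot\mid U_k)$, and set $U_{k+1}=U_k\setminus S_k$. If $U_k$ is empty, take $S_k=\emptyset$.
2. Let $\tau_k$ be the largest of $0,m,2m,4m,\dots$ not exceeding $p(S_k)L/2$. An action is *neglected* if it lies in no $S_k$ with $\tau_k>0$. Initialize $\hat r(j)=-L$ for neglected $j$, and $\hat r(j)=0$ otherwise.
3. Draw $k\in\{1,\dots,M\}$ and one of the three modes below, uniformly and independently. If $\tau_k=0$, set $W=\emptyset$. Otherwise, split the block into windows of length $\tau_k$, and independently draw a uniform window $W$, an action $x\sim p(\cdot\mid S_k)$ and an action $y\sim p$.
4. Outside $W$, play a single action drawn from the distribution $q$ in (1).
5. If $W\ne\emptyset$, play in $W$ according to the mode.
   - *Survey:* run $w_k$. For $j\in S_k$, set $\hat r(j)=\frac{3ML}{\tau_k}(\hat\ell_W(j)-\hat\ell_W(x))$.
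   - *Calibrate:* run an $\{x,y\}$-patrol covering $x$ and $y$, or the constant patrol at $x$ if $x=y$. For $j\in S_k$, set $\hat r(j)=\frac{3ML}{\tau_k}(\hat\ell_W(x)-\hat\ell_W(y))$.
   - *Detour:* run a detour on $x,y$.
6. Multiply each $p(j)$ by $e^{-\eta\hat r(j)}$ and normalize.

The difference of an action with itself is taken to be zero. After the last block, do not move.

---

The distribution $q$ compensates for what is played in the window. Define a vector $v$ as follows. In the first two modes, $v$ is $\pi_w$ for the patrol $w$ being run, restricted to $I_k$ or to $\{x,y\}$ respectively. In the third mode, $v=(\delta_x+\delta_y)/2$. If $\tau_k=0$, take $v=0$. Let $\mathcal F$ consist of the earlier blocks, the index $k$, the mode and the first $k-1$ draws of the plan. Set
$$
z=\mathbb E\Big[\frac{\tau_k}{L}\,v\ \Big|\ \mathcal F\Big],\qquad q=\frac{p-z}{1-\|z\|_1}. \tag{1}
$$
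The analysis shows that $q$ is a probability vector. Given $\mathcal F$, the draw from $q$ is independent of all other draws in the block.

**Theorem 3.4.** *For every feasible $R$, Algorithm 1 has loss regret at most $C\kappa^8R$. Its total switching cost is at most $C\kappa^3R$ with probability one. In particular, $R^*\le C\kappa^8\Gamma$.*

### 3.3 Computing the Tours

We construct tours by combining greedy set cover with repeated contraction of cheap cycles. The construction either succeeds or finds an opaque set that makes $\Psi$ large. So the player need not know $\Gamma$ or $\Psi$. It can double a guess each time the construction fails.

**Theorem 3.5.** *If $\Psi<T$, then $C\kappa\Psi$ is feasible. Consequently, $\Gamma=O(\kappa\Psi)$. Moreover, there is an algorithm that takes only $G,d,T$ as input, runs in expected polynomial time, and has regret $O(\kappa^9\Psi)$.*

## 4 Uniform Costs and Switching Budgets

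Suppose now that every switch costs $\lambda\ge0$. In this section we also allow $\lambda>1$. Let $n(J)=\infty$ if $J$ is dark and $n(J)=|J|$ otherwise, and read any term containing $n(J)=\infty$ as infinite. Define
$$
\Psi_\lambda=\min\Big\{T,\ \sqrt{(1+\lambda)T}+\max_{J\text{ opaque}}\min\big\{((1+\lambda)g(J))^{1/3}T^{2/3},\ \sqrt{n(J)T}+(\lambda n(J))^{1/3}T^{2/3}\big\}\Big\}.
$$

**Theorem 4.1.** *For every $G$, $T$ and $\lambda\ge0$, the minimax regret is at least $\Psi_\lambda/(C\kappa)$. Some player has loss regret at most $C\kappa^9\Psi_\lambda$ and always pays at most $C\kappa^4\Psi_\lambda$ for switches.*

Consider a graph with all self-loops, $\alpha\ge2$ and $T\ge\alpha^3$. Since $g(J)\ge1$, the regret for $\lambda\le1/\alpha$ is $\tilde\Theta(\sqrt{\alpha T}+(\lambda\alpha)^{1/3}T^{2/3})$. Thus the independence number governs cheap switches, while the domination number governs unit costs.

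In between, the two numbers do not suffice. Take the following undirected graphs with self-loops:

- $G_1$ consists of $k$ disjoint stars with $k$ leaves each.
- $G_2$ consists of one star with $k^2-k+1$ leaves and $k-1$ disjoint edges.

Both have $K=k^2+k$, $\alpha=k^2$ and $\gamma=k$. Let $\lambda=1/k$ and $T\ge k^3$. The leaves of $G_1$ form a set with $g(J)=\lambda|J|=k$, so the regret is $\tilde\Omega(k^{1/3}T^{2/3})$. Every opaque set of $G_2$ has $g(J)\le2$ or $|J|\le2k$, so the regret there is $\tilde O(T^{2/3})$.

Knowing the regret for every $\lambda$ also solves the problem in which switches are free but limited in number.

**Theorem 4.2.** *For every $G$, $T$ and $1\le B\le T$, the minimax loss regret of players that switch at most $B$ times is $\tilde\Theta(F)$, where*
$$
F=\min\Big\{T,\ \sqrt T+\frac TB+\max_{J\text{ opaque}}\min\Big\{g(J)^{1/3}T^{2/3}+T\sqrt{\tfrac{g(J)}B},\ \ T\sqrt{\tfrac{n(J)}B}\Big\}\Big\}.
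$$

For a star with self-loops and $k\ge2$ leaves, the rate is $\min\{T^{2/3}+T/\sqrt B,\ T\sqrt{k/B}\}$. It improves until $B=T^{2/3}$, stays flat until $B=kT^{2/3}$, and then improves again. Both theorems are proved in Appendix C.

## 5 Lower Bound

Fix an opaque set $J$ and give loss one to every action outside it. The losses inside $J$ share one copy of the multi-scale random walk of Dekel et al. (2014), and each also has its own independent noise. One member of $J$ is made slightly better or slightly worse than the rest.

The independent noise limits what any single observation reveals. A round outside $J$ costs a constant and gives at most $h(J)$ observations. A round inside $J$ gives at most one, and the shared walk makes such observations nearly useless unless the player moves. Over a long walk inside $J$, moves cost about $\mu(J)$ or more on average. These three constraints give the three terms of $\Psi$ that depend on $J$.

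For use in Section 4, we prove the bound for a stronger player. After playing in round $t$, it may make any number of *peeks*. A peek costs one and reveals $\ell_t$ on $N(a)$ for an action $a$ of its choice.

**Theorem 5.1.** *For every $G$, $d$ and $T$, every player has regret at least $\Psi/(C\log T)$, even if peeks are allowed.*

The proof is in Appendix D.

## 6 Conclusion

We characterized the minimax regret with feedback graphs and switching costs, up to polylogarithmic factors, for all graphs, all horizons and all costs in $[0,1]$. The characterization extends to uniform costs of any size and to switching budgets. It does not cover non-uniform costs much larger than the losses, or graphs that change over time. The exact logarithmic factors also remain open, and ours are larger than those known in the earlier special cases.

## A Related Work

Several ingredients of the algorithm come from earlier work. Making the length of a mini-batch proportional to a probability is an idea of Arora et al. (2019). Kocák and Carpentier (2023) distinguish exploration from inside and from outside a set of good actions. Cesa-Bianchi et al. (2026) show that reacting to losses within a block can pay for the variance of estimated differences. Gan (2026) obtains such a gain by leaving an action with probability equal to its observed loss, and Lemma 3.3 is a two-action form of that rule.

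The combinatorial arguments also use known devices. Cycle contraction for asymmetric tours is due to Frieze et al. (1982), and its minimum-mean-cycle version to Kleinberg and Williamson. Passing to a nearly regular induced subgraph is in the spirit of Alon et al. (2008). Random sparsification of feedback graphs appears in Alon et al. (2015). Simchi-Levi and Xu (2023) relate stochastic bandits with switching budgets to traveling salesman problems.

The lower bound uses the random walk of Dekel et al. (2014). Arora et al. (2019) give loss one to the actions outside an independent set and study a ratio similar to $1/g(J)$. Cesa-Bianchi et al. (2026) add noise to the loss differences on a sparsely observed set.

The new parts are the quantities $\Gamma$ and $\Psi$ and their equivalence, the reduction in Lemma 3.1, the algorithm built on that reduction, and the treatment of arbitrary costs in the lower bound.

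## B Proofs from Section 3

We use one standard estimate. If each of $Z_1,\dots,Z_K$ is a sum of independent indicators and has mean at most $\theta$, then $\mathbb Ee^{Z_i}\le e^{(e-1)\theta}$. Jensen's inequality gives
$$
\mathbb E\max_iZ_i\le2\theta+\kappa. \tag{2}
$$

### B.1 Patrols for Arbitrary Sets

Throughout this subsection, $R\le T$ is feasible, so $c<m$. An $I$-patrol is also an $I'$-patrol for every $I'\supseteq I$.

**Lemma B.1.** *Let $J\neq\emptyset$. A tour with $|w|<m$ and $\mathrm{cost}_J(w)\le c$ can be extended to a $J$-patrol by inserting steps. Every pair $\{x,y\}$ of distinct actions is covered by an $\{x,y\}$-patrol.*

*Proof.* If $w$ has no step in $J$, then $c\ge1$, and inserting a member of $J$ adds at most $2\le2c$ to the cost. Now repeat a step in $J$ until the length is $m$, which is free.

An opaque pair has a suitable tour by feasibility. In any other pair, one member observes both, and we use the constant tour at that member. ∎

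Call $S\subseteq I$ a *cell of $I$* if it is a singleton or is covered by an $I$-patrol. With a singleton we associate the constant patrol at its element.

**Lemma B.2.** *Every nonempty $I\subseteq V$ has a cell of size at least $|I|/\Lambda$.*

*Proof.* **Step 1: greedy covering.** Let $b=\lfloor c\rfloor<m$. Choose $b$ actions of $V$ in turn, each observing as many new members of $I$ as possible.

Suppose they observe at least $|I|/\Lambda$ members. Then $b\ge1$. Visit them and spend the other $m-b$ steps at one member of $I$. This tour has cost at most $2b+1\le3c$, and we are done.

Otherwise, let $I_0$ be the unobserved part of $I$, and let $h=h(I_0)\ge1$. Each greedy choice observed at least $h$ new members, so
$$
|I_0|\ge|I|/2,\qquad bh\le|I|/\Lambda .
$$

**Step 2: bounding degrees.** Call an ordered pair $(a,a')$ a *link* if $a'=a$ or $a'\in N(a)$. Let $e(A)$ be the number of links within $A$. Starting from $A=I_0$, delete one vertex at a time, as long as this leaves $A$ nonempty and decreases $e(A)/|A|^{2\kappa}$. At the end,
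$$
(|I_0|/|A|)^{2\kappa}\le e(I_0)/e(A)\le K^2\le2^{2\kappa},
$$
so $|A|\ge|I|/4$. Since no further deletion helps, each vertex of $A$ belongs to at most
$$
e(A)\big(1-(1-1/|A|)^{2\kappa}\big)\le\Delta:=2\kappa\,e(A)/|A|
$$
links within $A$. Also $\Delta\le2\kappa(h+1)\le4\kappa h$.

**Step 3: sampling.** Put each vertex of $A$ in a set $X$ independently with probability $1/(4\Delta)$. Call a link $(a,a')$ within $A$ *clean* if $a\in X$ and no member of $X\setminus\{a\}$ is linked, in either direction, with $a$ or $a'$. At most $2\Delta$ vertices are excluded, so each link is clean with probability at least $1/(8\Delta)$. The number $Y$ of clean links therefore satisfies
$$
\mathbb EY\ge\frac{e(A)}{8\Delta}=\frac{|A|}{16\kappa}\ge\frac{|I|}{64\kappa}.
$$
By (2),
$$
b\Delta\,\mathbb Eh(X)\le b\Delta\Big(\frac h{2\Delta}+\kappa\Big)\le5\kappa^2bh\le\frac{|I|}{128\kappa}.
$$
Distinct clean links have distinct heads $a'$, so $Y\le|I|$. Hence, with probability at least $1/(256\kappa)$,
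$$
Y-b\Delta h(X)\ge\frac{|I|}{256\kappa}. \tag{3}
$$
Fix such an $X$, and let $J$ be the set of tails of clean links. No link joins two distinct members of $J$.

**Step 4: the patrol.** If $J=\{a\}$, every head lies in $\{a\}$ or in $N(a)\cap I$. Both sets are cells of $I$, and one of them has size at least $Y/2$.

If $|J|\ge2$, then $J$ is opaque. Take a tour covering it with $|w|<m$ and $\mathrm{cost}_J(w)\le c$. This tour has at most $b$ steps outside $J$. A member of $J$ that it does not visit must be observed from one of these steps. So it visits all but at most $b\,h(X)$ members of $J$.

The tour covers the head of every clean link whose tail it visits, because that head is either observed by the tail or belongs to $J$. It thus covers at least $Y-b\Delta h(X)$ members of $I$. Extend it to a patrol by Lemma B.1.

In both cases, (3) gives a cell of size at least $|I|/(512\kappa)\ge|I|/\Lambda$. ∎

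A cell of a subset of $I$ is a cell of $I$. Since $Ke^{-\kappa}<1$, repeated use of Lemma B.2 partitions any $I$ into at most $\Lambda\kappa$ cells.

*Proof of Lemma 3.1.* We assign probability mass to triples in stages. Let $\phi(a)$ be the sum, over the triples chosen so far, of their mass times $\pi_w(a)\mathbb 1\{a\in I\}$.

At each stage, set $I=\{a:\phi(a)<2\nu(a)\}$. Since $\sum_a\phi(a)\le1$, we have $\nu(I)\ge1/2$. Partition $I$ into at most $\Lambda\kappa$ cells, and take the cell $S$ of largest $\nu$-mass together with its patrol $w$. Give mass to $(I,S,w)$ until the total mass reaches one or some $a\in I$ reaches $\phi(a)=2\nu(a)$.

The inequality $\phi\le2\nu$ is preserved. Every stage except the last shrinks $I$, so there are at most $K$ stages. ∎

*Remark.* The partition also recovers the unit-cost theorem of Cesa-Bianchi et al. (2026). Suppose that costs are one, an opaque set exists, and $R=\Gamma<T$. A tour covering an opaque set must switch or leave the set, so $c\ge1$. Each cell of $V$ is then observed by a set of at most $3c$ actions, which gives $\gamma\le3\Lambda\kappa c$. Conversely, a tour of a minimum dominating set has length $\gamma$ and cost at most $2\gamma$. Hence $\Gamma=\tilde\Theta(\min\{T,\gamma^{1/3}T^{2/3}\})$.

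### B.2 The Two Routines

*Proof of Lemma 3.2.* Rotate $w$ uniformly at random and write it as $(w_0,\dots,w_{m-1})$. Independently, mark each integer with probability $1/m$. Call $s$ a *start* if it is marked and the preceding $m-1$ integers are not. This has probability $\beta=\frac1m(1-\frac1m)^{m-1}\ge\frac1{3m}$, and starts are at least $m$ apart.

At a round $t\in W$, play $w_i$ if $t-i$ is a start for some $0\le i<m$. Otherwise play $w_0$. The index played is independent of the rotation, so $a_t$ has law $\pi_w$. At most $\tau/m+1\le2\tau/m$ traversals meet $W$, and each has switching cost at most $3c$.

Given the rotation and a covered action $j$, choose $i$ with $j\in N(w_i)$ and set
$$
\hat\ell_W(j)=\frac1\beta\sum_{t\in W}\mathbb 1\{t-i\text{ is a start}\}\,\ell_t(j).
$$
This estimate is observable and is unbiased for every rotation. It has at most $\tau/m$ nonzero terms, so it lies in $[0,3\tau]$. Two distinct indicators in the sum are either independent or mutually exclusive. Since losses are nonnegative, the variance is at most $\tau/\beta\le3m\tau$. ∎

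*Proof of Lemma 3.3.* Let $f_t=\ell_t(x)-\ell_t(y)$, and measure losses relative to $(\ell_t(x)+\ell_t(y))/2$. Given $s$, the expected excess is zero before round $s$ and at most one at round $s$.

After round $s$, the probability of choosing $x$ is $\frac12(1-\ell_s(x))+\frac12\ell_s(y)=\frac12(1-f_s)$. The expected excess at $t>s$ is therefore $-f_sf_t/2$. Averaging over $s$ bounds the total excess by
$$
1-\frac1{2\tau}\sum_{s<t}f_sf_t=1-\frac{(\sum_tf_t)^2-\sum_tf_t^2}{4\tau}\le2-\frac{(\sum_tf_t)^2}{4\tau}.\qquad∎
$$

### B.3 Proof of Theorem 3.4

If $R>T/(2\kappa^3)$, the claim is immediate. Otherwise $m\le2R^2/T\le R/\kappa^3$, so $L$ exists and $L>R/(2\kappa^3)$.

Fix a block and condition on the earlier blocks. Let $\bar\ell$ be the sum of its loss vectors, and let $r(j)=\bar\ell(j)-\langle p,\bar\ell\rangle\in[-L,L]$. For each $k$ with $\tau_k>0$, let $W,x,y$ be drawn as in step 3 for that $k$, and define
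$$
D_k=\frac1{\tau_k}\mathbb E\big[(\ell_W(x)-\ell_W(y))^2\mid\text{plan}\big],\qquad D=\mathbb E\sum_{k:\tau_k>0}D_k .
$$

**The distribution $q$.** In survey mode, $\tau_k/L\le p(U_k)/2$ and Lemma 3.1 gives $\mathbb E[v\mid\mathcal F]\le2p/p(U_k)$. In the other modes, $\tau_k/L\le p(S_k)/2$ and $v\le\delta_x+\delta_y$, whose mean given $S_k$ is at most $2p/p(S_k)$.

In every mode, therefore, $z\le p$. Also $\|z\|_1\le\mathbb E[\tau_k/L\mid\mathcal F]\le1/2$. Thus $q$ is a probability vector, and
$$
\big(1-\mathbb E[\tau_k/L\mid\mathcal F]\big)\,q\le p-z .
$$

**The loss incurred.** Given the plan, $k$, the mode, $x$ and $y$, each round of the block lies in $W$ with probability $\tau_k/L$. So, given $\mathcal F$, the expected loss outside $W$ is at most $\langle p-z,\bar\ell\rangle$, and $\mathbb E[\langle v,\ell_W\rangle\mid\mathcal F]=\langle z,\bar\ell\rangle$.

A patrol spends a fraction at most $3c/m$ of its steps outside its set. Its expected loss in $W$ is thus at most $\langle v,\ell_W\rangle+3cL/m$. For each $k$, a detour is chosen with probability $1/(3M)$. Lemma 3.3 now gives
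$$
\mathbb E\sum_{t\in\text{block}}\ell_t(a_t)\le\langle p,\bar\ell\rangle+\frac{3cL}m+2-\frac D{12M}. \tag{4}
$$

**The bias.** By Lemma 3.1, $p(U_{M+1})\le(1-\frac1{2\Lambda\kappa})^M\le e^{-\kappa}\le1/L$. If $\tau_k=0$, then $p(S_k)<2m/L$. The neglected actions therefore have total mass at most $3Mm/L$.

If $j\in S_k$ is not neglected, the survey and calibrate modes together give
$$
\mathbb E[\hat r(j)\mid\text{plan}]=\big(\bar\ell(j)-\mathbb E\bar\ell(x)\big)+\big(\mathbb E\bar\ell(x)-\langle p,\bar\ell\rangle\big)=r(j),
$$
where $x\sim p(\cdot\mid S_k)$. If $j$ is neglected, then $r(j)-2L\le\hat r(j)\le r(j)$. Since $\langle p,r\rangle=0$, we obtain
$$
\mathbb E\hat r(u)\le r(u)\ \text{ for all }u\in V,\qquad \mathbb E\langle p,\hat r\rangle\ge-6Mm. \tag{5}
$$

**The second moment.** Fix the plan and an index $k$ with $\tau_k>0$. Given the window and the two actions, an estimated difference has variance at most $12m\tau_k$, by Lemma 3.2. If $x'$ is an independent copy of $x$, comparing both with $y$ gives $\mathbb E(\ell_W(x')-\ell_W(x))^2\le4\tau_kD_k$. Adding the two estimating modes and using $p(S_k)L\le4\tau_k$,
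$$
\sum_{j\in S_k}p(j)\,\mathbb E[\hat r(j)^2\mid\text{plan}]\le\frac{p(S_k)}{3M}\Big(\frac{3ML}{\tau_k}\Big)^2\tau_k(5D_k+24m)\le12ML(5D_k+24m).
$$
The neglected actions contribute at most $3MmL$. Hence
$$
\eta\,\mathbb E\langle p,\hat r^2\rangle\le\eta\,(60MLD+291M^2Lm)\le\frac D{12M}+m. \tag{6}
$$

**Summing over blocks.** The terms in $D$ cancel between (4) and (6). Together with (5), this shows that for every $u$,
$$
\mathbb E\sum_{t\in\text{block}}\big(\ell_t(a_t)-\ell_t(u)\big)\le\mathbb E\big[\langle p,\hat r\rangle-\hat r(u)-\eta\langle p,\hat r^2\rangle\big]+8Mm+\frac{3cL}m. \tag{7}
$$
We have $\eta|\hat r(j)|\le9ML\eta\le1$, and $e^{-s}\le1-s+s^2$ for $|s|\le1$. By the usual potential argument for exponential weights, the expressions in square brackets sum over blocks to at most $(\ln K)/\eta$ on every sample path. The loss regret is therefore at most
$$
720M^2L\ln K+\frac{8MmT}L+\frac{3cT}m+L=O(\kappa^8R).
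$$
Here we used $M=O(\kappa^5)$, $L=\Theta(R/\kappa^3)$, $mT\le2R^2$ and $cT/m\le R$.

Each block pays at most $3$ for entering the block, entering $W$ and leaving $W$. It pays at most $2+6cL/m$ inside $W$. The total switching cost is at most $5T/L+6R=O(\kappa^3R)$, since $T\le R^2$. ∎

### B.4 Proof of Theorem 3.5

Let $\sqrt T\le P<T$, and set $m_0=P^2/T$ and $c_0=P^3/T^2\le m_0$. If $\Psi\le P$, every opaque set $J$ satisfies at least one of the following conditions.

- **(a)** $|J|\le c_0\,h(J)$.
- **(b)** $J$ is not dark, $|J|\le m_0$, and $J$ contains a cycle on at least two vertices with average cost at most $c_0/|J|$.

**Lemma B.3.** *Given an opaque set $J$, one can find in expected polynomial time either an opaque subset violating both (a) and (b), or a tour covering $J$ with $|w|=O(\kappa^2m_0)$ and $\mathrm{cost}_J(w)=O(\kappa^3c_0)$.*

*Proof.* Both conditions can be tested in polynomial time, using a minimum mean cycle computation. If a set to which we apply them violates both, we stop and return it.

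We use two elementary facts. A connected union of directed cycles can be traversed by one tour that uses each arc once, counted with multiplicity. Concatenating several tours adds at most one unit of switching cost per tour.

**Case $c_0<1$.** Condition (a) is impossible, so every opaque subset of $J$ satisfies (b). In particular, no pair in $J$ is dark, and so every member of $J$ has an observer in $J$. It suffices to visit all of $J$.

Start with $J'=J$. While $|J'|\ge2$, record a cycle given by (b) and delete all but one of its vertices from $J'$. A cycle with $s$ vertices costs at most $2c_0(s-1)/|J'|$. The total cost is therefore at most $2c_0\sum_{i\le K}1/i\le2c_0\kappa$. The recorded cycles are connected, span $J$, and have at most $2|J|\le2m_0$ arcs.

**Case $c_0\ge1$.** We claim that for every nonempty $J'\subseteq J$, one of the following holds.

1. One action observes at least $|J'|/(64c_0\kappa)$ members of $J'$.
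2. A tour inside $J'$, of length at most $2m_0$ and cost $O(c_0\kappa^2)$, covers at least $|J'|/4$ members of $J'$.

Apply the claim repeatedly to the uncovered part of $J$. The first alternative occurs $O(c_0\kappa^2)$ times and the second $O(\kappa)$ times. Concatenating the resulting actions and tours proves the lemma.

To prove the claim, let $h=h(J')\ge1$ and suppose that the first alternative fails, so $c_0h\kappa<|J'|/64$.

Let $J_0$ be the set of members of $J'$ without self-loops. It spans at most $|J_0|$ edges. By Turán's theorem it has an edgeless subset of size at least $|J_0|/3$, which can be found greedily. This subset is dark or has at most one member, so its size is at most $c_0h$. Hence $J_1=J'\setminus J_0$ has size at least $|J'|/2>c_0h$. Thus $J_1$ violates (a), and (b) gives $|J_1|\le m_0$.

We now merge the vertices of $J_1$ into components, starting from singletons. There are at most $\kappa$ phases, indexed by $i=0,\dots,\lfloor\log_2K\rfloor$.

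In phase $i$, choose an independent uniform representative from each component whose size lies in $[2^i,2^{i+1})$. Any action observes at most $h/2^i$ representatives in expectation. By (2) and Markov's inequality, with probability at least $1/2$ no action observes more than
$$
h_i=4h/2^i+2\kappa
$$
representatives. Resample until this holds.

While the set $A$ of unused representatives has more than $c_0h_i$ members, it is opaque and violates (a). Record a cycle in $A$ given by (b), mark its vertices as used, and merge their components. The new component has size at least $2^{i+1}$, so it belongs to a later phase. A cycle with $s$ vertices costs at most $c_0s/|A|$, so the phase costs at most $c_0\kappa$.

At most $c_0h_i$ components of phase $i$ remain unmerged. We treat them in one of two ways.

- If $2h/2^i\ge\kappa$, they contain at most $c_0h_i2^{i+1}\le16c_0h$ vertices, and we discard them.
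- Otherwise there are at most $4c_0\kappa$ of them, and we keep them.

In total we discard at most $16c_0h\kappa\le|J'|/4$ vertices, so we keep at least $|J'|/4$.

Traverse each kept component along its recorded cycles, and concatenate the traversals. The cost is at most $c_0\kappa^2+4c_0\kappa^2$. A cycle with $s$ arcs reduces the number of components by $s-1\ge s/2$, so the length is at most $2|J_1|\le2m_0$. Every visited vertex has a self-loop and is therefore covered. ∎

Taking $P=\Psi$ shows that $C\kappa\Psi$ is feasible when $\Psi<T$. This gives $\Gamma=O(\kappa\Psi)$, which is trivial when $\Psi=T$.

**The polynomial-time algorithm.** Start with $P=\sqrt T$. Run Algorithm 1 with $R=C\kappa P$, obtaining tours from Lemma B.3 when they are needed, and compute the patrols for all pairs first. If a call returns a violating set, then $\Psi>P$. In that case, double $P$ and restart on the remaining rounds, keeping $T$ in all parameter settings. If the failure happens during a plan, first declare the remaining sets $S_k$ empty and finish that block.

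Only the bound on the neglected mass can fail in such a block. So (7) remains valid after adding $2L+\eta L^2\le3L$ times the conditional probability of failure. Inequality (7) holds conditionally on earlier blocks, and the potential bound holds on every path. We may therefore sum up to the restart. Each guess fails at most once, so it contributes $O(\kappa^9P)$ to the regret. The last guess is at most $2\Psi$, and the total is $O(\kappa^9\Psi)$.

The sampling in Lemma B.2 succeeds after $O(\kappa)$ trials in expectation. We include in $\mathcal F$ the randomness used to construct the $k$th distribution of the plan. The expectation in (1) is then a sum over at most $K$ triples and $K^2$ pairs. Thus every step takes expected polynomial time. ∎

## C Proofs from Section 4

*Proof of Theorem 4.1.* For $\lambda\le1$ we have $\Psi_\lambda=\Theta(\Psi)$, and Theorems 3.4, 3.5 and 5.1 apply.

Let $\lambda\ge1$ and $g^*=\max_Jg(J)$. Since $g(J)\le n(J)$,
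$$
\Psi_\lambda=\Theta\big(\min\{T,\ \sqrt{\lambda T}+(\lambda g^*)^{1/3}T^{2/3}\}\big).
$$
Making the horizon explicit, we get $\Psi_\lambda(T)=\Theta(s\,\Psi_1(\lfloor T/s\rfloor))$ for any integer $s=\Theta(\lambda)$ with $s\le T/2$.

For the upper bound, never move if $\lambda>T/4$. Otherwise, run the unit-cost algorithm on the average losses of batches of $s=\lceil\lambda\rceil$ rounds. This multiplies both guarantees by at most $s$. The leftover rounds add less than $s$ to the loss regret.

For the lower bound, monotonicity in $\lambda$ lets us assume $3\le\lambda\le T$. Let $s=\lfloor\lambda/3\rfloor$. From a player $\mathcal A$ for cost $\lambda$, we build a unit-cost player $\mathcal A'$ with peeks for $\lfloor T/s\rfloor$ rounds. It simulates $\mathcal A$ with each loss vector repeated $s$ times, followed by zero losses. In each batch, $\mathcal A'$ plays the first action of $\mathcal A$, and peeks whenever $\mathcal A$ switches within the batch.

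Suppose that $\mathcal A$ makes $H$ switches. Then $\mathcal A'$ makes at most $H$ switches and at most $H$ peeks. Moreover, $s$ times its loss exceeds the loss of $\mathcal A$ by at most $sH$. Since $3s\le\lambda$, the regret of $\mathcal A$ is at least $s$ times that of $\mathcal A'$. Theorem 5.1 completes the proof. ∎

*Proof of Theorem 4.2.* Let $\lambda_0=F/B$. We first show that $\Psi_{\lambda_0}=\Theta(F)$.

Replace sums by maxima in both formulas, which changes their values by constant factors. Since $\sqrt{n(J)T}\le T\sqrt{n(J)/B}$, the two become the same expression in minima and maxima, except for the substitutions
$$
\frac TB\ \mapsto\ \sqrt{\lambda_0T}=F^{1/2}\Big(\frac TB\Big)^{1/2},\qquad
T\sqrt{\frac xB}\ \mapsto\ (\lambda_0x)^{1/3}T^{2/3}=F^{1/3}\Big(T\sqrt{\frac xB}\Big)^{2/3},
$$
for $x\in\{g(J),n(J)\}$. A term that is at most $F$ stays at most $F$, and a term that is at least $F/C$ stays at least $F/C$. This proves $\Psi_{\lambda_0}=\Theta(F)$.

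Next, note that $\Psi_{A\lambda}\le\sqrt A\,\Psi_\lambda$ for $A\ge1$. The player of Theorem 4.1 for cost $A\lambda_0$ therefore makes at most $C\kappa^4B/\sqrt A$ switches. For a suitable $A=O(\kappa^8)$ this is at most $B$, and the loss regret is $O(\kappa^{13}F)$.

Conversely, apply the lower bound of Theorem 4.1 with cost $\lambda_0/A$. A player with at most $B$ switches has loss regret at least $F/(C\kappa\sqrt A)-F/A$. Taking $A=4C^2\kappa^2$ gives $\Omega(F/\kappa^2)$. ∎

## D Proof of the Lower Bound

Suppose that a player with peeks has regret at most $R$. Giving two actions independent fair $\{0,1\}$ losses, and all others loss one, yields the standard bound $R=\Omega(\sqrt T)$. So $R':=R+1=O(R)$.

Set $\epsilon=4R'/T$. If $\epsilon>1/4$, then $R=\Omega(T)$ and we are done. Otherwise, fix an opaque set $J$ and write $n=|J|$, $h=h(J)$ and $\mu=\mu(J)$.

### D.1 Constructing the Losses

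Let $\rho(t)$ be $t$ minus the largest power of two dividing $t$. Set $\omega=\lfloor\log_2T\rfloor+1$ and $\sigma^{-2}=32(\omega+1)\ln(2T)$. Take independent $\mathcal N(0,\sigma^2)$ variables $\zeta_t$ and $\xi_{t,i}$, and define
$$
X_0=0,\qquad X_t=X_{\rho(t)}+\zeta_t .
$$
Each $X_t$ is a sum of at most $\omega$ increments. Each round lies in at most $\omega$ of the intervals $(\rho(t),t]$, because those of equal length are disjoint.

For $j\in J$ and $\theta\in\{-\epsilon,0,\epsilon\}$, define an environment $\mathbb P_{j,\theta}$ by $\ell_t(i)=1$ for $i\notin J$ and
$$
\ell_t(i)=\operatorname{clip}\big(\tfrac12+X_t+\xi_{t,i}+\theta\mathbb 1\{i=j\}\big)\quad\text{for }i\in J,
$$
where clip is the projection onto $[0,1]$. Write $\mathbb P_0$ for the environment with $\theta=0$. The choice of $\sigma$ gives
$$
\mathbb P(|X_t+\xi_{t,i}|>1/4)\le1/T. \tag{8}
$$

Let $D$ be the total switching cost. Let $H$ be the number of rounds played outside $J$ plus the number of peeks.

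**Lemma D.1.** *We have $\mathbb E_0[D+H/4]\le R'$. For every $j\in J$, there is $\theta\in\{-\epsilon,\epsilon\}$ such that the laws of the action sequence under $\mathbb P_0$ and $\mathbb P_{j,\theta}$ have total variation distance at least $1/4$.*

*Proof.* The variables $\xi_{t,\cdot}$ are independent of $(a_t,X_t)$. When computing the expected regret against a fixed $u\in J$, we may therefore replace $\xi_{t,a_t}$ by $\xi_{t,u}$. In each of the three comparisons below, the regret of every round is then nonnegative. Outside the event in (8) for $i=u$, it is at least the stated gap. These exceptional events reduce the expected total by at most one.

- Under $\mathbb P_0$, compare with any $u\in J$. Rounds outside $J$ have gap $1/4$. This gives the first claim.
- Under $\mathbb P_{j,-\epsilon}$, compare with $j$. Rounds with $a_t\ne j$ have gap $\epsilon$. The expected number of plays of $j$ is thus at least $T-R'/\epsilon=3T/4$.
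- Under $\mathbb P_{j,\epsilon}$, compare with some $u\in J\setminus\{j\}$. Rounds with $a_t=j$ have gap $\epsilon$. The expected number of plays of $j$ is thus at most $T/4$.

The last two laws are at distance at least $1/2$ from each other. One of them is therefore at distance at least $1/4$ from the first. ∎

### D.2 Counting Information

An *observation* is a pair $(t,i)$ with $i\in J$ such that the player sees $\ell_t(i)$. Let $Q=\sigma^2/(4\epsilon^2)$.

**Lemma D.2.** *Fix $j\in J$. Let $e_t\in\{0,1\}$ be a fixed function of $a_t$, with $e_0=0$. Then*
$$
\mathbb E_0\Big[\big|\{t:e_t\ne e_{\rho(t)}\}\big|+\big|\{\text{observations }(t,i):\mathbb 1\{i=j\}\ne e_t\}\big|\Big]\ge Q .
$$

*Proof.* Take $\theta$ from Lemma D.1. We define a transcript that begins with the player's private randomness. After $a_t$ is chosen, it records $Y_t=X_t+\theta e_t$. When an observation $(t,i)$ is first made, it records
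$$
Z_{t,i}=\xi_{t,i}+\theta(\mathbb 1\{i=j\}-e_t).
$$
Under $\mathbb P_0$, use the same definitions with $\theta=0$. In both environments the observed loss is $\operatorname{clip}(\frac12+Y_t+Z_{t,i})$. So all the player's choices are the same functions of the transcript.

Given the preceding entries, $Y_t$ is Gaussian with mean $Y_{\rho(t)}+\theta(e_t-e_{\rho(t)})$, where $Y_0=0$. Likewise, $Z_{t,i}$ is Gaussian with mean $\theta(\mathbb 1\{i=j\}-e_t)$. Both have variance $\sigma^2$.

By the chain rule, the divergence $\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{j,\theta})$ between the transcripts is $\epsilon^2/(2\sigma^2)$ times the expectation in the statement. By Lemma D.1 and Pinsker's inequality, this divergence is at least $1/8$. ∎

Call an observation $(t,i)$ *internal* if $a_t\in J$ and $i\in N(a_t)$, and *external* otherwise. Since $J$ is opaque, there are at most $T$ internal observations. There are at most $hH$ external ones.

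Apply Lemma D.2 with $e_t=0$ and sum over $j\in J$. This gives
$$
nQ\le T+h\,\mathbb E_0H. \tag{9}
$$
If $J$ is dark, summing only over the members with no observer in $J$ gives
$$
nQ/2\le h\,\mathbb E_0H. \tag{10}
$$

Next, apply the lemma with $e^j_t=\mathbb 1\{a_t\in J,\ j\in N(a_t)\}$. In each round, at most one $j$ has $e_t^j=1$. So an internal observation is never counted, and an external one is counted for at most two values of $j$.

Let $U$ be the number of maximal runs of rounds in which the player stays at a single action of $J$. The sequences $e^j$ change value at most $2U$ times in total. If $e^j_t\ne e^j_{\rho(t)}$, then $(\rho(t),t]$ contains a change of $e^j$, and each change lies in at most $\omega$ such intervals. Summing over $j$ gives
$$
nQ\le2\omega\,\mathbb E_0U+2h\,\mathbb E_0H. \tag{11}
$$

### D.3 Proof of Theorem 5.1

Suppose that $J$ is not dark, so $\mu\le1$. The rounds played in $J$ form at most $H+1$ maximal intervals. Consider one that consists of $s$ runs. Adding a return move, at cost at most one, closes it into a walk with at least $s-1$ moves between distinct actions. This walk decomposes into cycles, so it costs at least $\mu(s-1)$. Hence $\mu s$ is at most the switching cost within the interval plus two. Summing over the intervals and using Lemma D.1,
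$$
\mu\,\mathbb E_0U\le\mathbb E_0[D+2H+2]\le10R'. \tag{12}
$$

Now let $J$ be any opaque set, and recall that $Q=\sigma^2T^2/(64R'^2)$. There are two cases.

If $h\,\mathbb E_0H\ge nQ/4$, then Lemma D.1 gives $4R'\ge g(J)Q/4$. Hence
$$
R'^3=\Omega\big(\sigma^2g(J)T^2\big).
$$

Otherwise, (10) shows that $J$ is not dark. Inequality (9) gives $T\ge3nQ/4$. Inequalities (11) and (12) give $10R'\ge\mu nQ/(4\omega)$. Hence
$$
R'^2=\Omega(\sigma^2nT)\qquad\text{and}\qquad R'^3=\Omega(\sigma^2n\mu T^2/\omega).
$$

Both $1/\sigma$ and $\omega$ are $O(\log T)$. In either case, therefore,
$$
R\ge\frac1{C\log T}\min\big\{g(J)^{1/3}T^{2/3},\ \sqrt{nT}+(n\mu)^{1/3}T^{2/3}\big\}.
$$
Maximizing over $J$ and using $R=\Omega(\sqrt T)$ completes the proof. ∎
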